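\documentclass{amsart}
\usepackage{mathtools,amsthm,amssymb}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\title[A distribution-free law for CPEs]{A distribution-free law for weighted change-point estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\setlist[enumerate]{label=\alph*),leftmargin=*}

\newcommand{\argmax}{\operatorname*{arg\,max}}
\newcommand{\OP}{O_{P}}
\newcommand{\oP}{o_{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}


\begin{abstract}
The limit distribution of a weighted CUSUM change-point estimator depends on the law of the errors and is rarely known explicitly. We show that, for all stationary ergodic errors, the true change-point is a quantile of it whose order depends only on the weight and the location of the change. In the absence of ties the change-point is also the mode, and for a change of fixed size these two properties characterise the possible limit distributions. With data-driven weights the order of the quantile can be prescribed, which gives confidence intervals without variance estimation or resampling.
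\end{abstract}

\maketitle

\section{Introduction}
A change in the mean at an unknown time $m$ is commonly located by maximising a weighted CUSUM statistic. If the size of the change is fixed, the estimation error converges to the location of the extremum of a two-sided random walk (\citet{Hinkley70}). This limit depends on the whole error distribution and has been computed in special cases only, e.g.\ for normal errors (\citet{Fotopoulos10}). If the size tends to zero, the random walk is replaced by a Brownian motion for independent or weakly dependent errors (\citet{Bai94}, \citet{Antoch95}, \citet{CsorgoHorvath97}), and the limit density is known (\citet{Stryhn96}). Under long memory both the rate and the limit are different (\citet{HorvathKokoszka97}).

The weight matters too. \citet{Schwaar20} considers the weights $(s(1-s))^{-\gamma}$ and chooses $\gamma=g(\hat\tau)$ from a preliminary estimate of the relative location $\tau$ of the change. In her simulations, which include exponential and Poisson errors, the unweighted estimator places an early change too late, and the data-driven estimators behave in between those for $\gamma=0$ and $\gamma=1/2$. This suggests the question studied here. \emph{How often does a given weight put the estimate on a given side of the change, and what else does the weight determine if the error law is unknown?}

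The first part has a distribution-free answer. For the data-driven estimator $\hat m$ and $p=\tau+(1-2\tau)g(\tau)$ we prove
\begin{equation}\label{eq:main}
\limsup_{n\to\infty}P(\hat m<m)\ \le\ p\ \le\ \liminf_{n\to\infty}P(\hat m\le m)
\end{equation}
(Theorem \ref{theo:estimator} and Corollary \ref{cor:gamma}). For a fixed change, the errors only have to be stationary, ergodic and centred. No second moment, symmetry, mixing or invariance principle is used. For shrinking changes that dominate the noise, $P(\hat m<m)$ converges to $p$ unless the errors are degenerate. In particular, the least squares estimator ($g\equiv1/2$) is asymptotically median unbiased, however skewed or dependent the errors are.

For a fixed change without ties we also answer the second part completely. The possible limit laws of $\hat m-m$ are exactly the laws $\nu$ on $\Z$ that are unimodal about $0$ and satisfy $\nu(-\infty,0)<p<\nu(-\infty,0]$ (Corollary \ref{cor:character}). The same corollary shows that no function $g$ is best for all error distributions, even among i.i.d.\ errors.

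Finally, we construct plug-in weights for which $p$ is any prescribed number, wherever the change is. Two of the resulting estimators form a confidence interval for $m$ (Theorem \ref{theo:plugin} and Corollary \ref{cor:interval}). The usual intervals for dependent data rely on a long-run variance estimate (\citet{Bai97}, and recently \citet{CaiZhou26}, \citet{Luo26}) or on a block bootstrap (\citet{HuskovaKirch08}), and they assume weak dependence. The conformal sets of \citet{HoreRamdas26} are valid in finite samples and for general changes in distribution, but need exchangeability within the segments. Our interval needs none of these, and its length adapts to the rate under long memory and heavy tails. The price is a large constant in the length.

To our knowledge, the two properties have so far been available only where the limit law is explicit, or where the median is $0$ by symmetry. Our proof uses the Lipschitz minorant of the partial sums. \citet{AbramsonEvans14} study this minorant for L\'evy processes, and their Theorem 1.1(c) contains the Brownian case of our quantile identity. The averaging of its slope is in the spirit of the ballot theorems for stationary processes (\citet{Kallenberg99}). The idea of describing all laws of an argmax that stationarity allows, by means of piecewise linear paths, is due to \citet{SamorodnitskyShen12}. They treat a stationary process on a bounded interval, which leads to a different class of laws.

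Section \ref{sec:model} introduces the model and the tilt of a weight. Section \ref{sec:theory} contains the results and their proofs. In Section \ref{sec:num} we evaluate the formulas for specific weights.

\section{The weighted CUSUM estimator and its tilt}\label{sec:model}
We observe
\[
X_i=\mu+\delta_n\ind\{i>m\}+\varepsilon_i,\qquad 1\le i\le n,
\]
where $\delta_n\ne0$ and $\ell=\min(m,n-m)\to\infty$. We write $\tau_n=m/n$. The errors are part of a strictly stationary ergodic sequence $(\varepsilon_i)_{i\in\Z}$ with $E\varepsilon_0=0$. Its law may depend on $n$. If it does not, we speak of \emph{fixed errors}, and if $\delta_n\equiv\delta$, of a \emph{fixed change}. With $S_k=\varepsilon_1+\dots+\varepsilon_k$, the noise-to-signal ratio at the integer scale $h\ge1$ is
\[
\kappa_n(h)=\frac{1}{h|\delta_n|}\,E\max_{1\le k\le h}|S_k| .
\]
Our basic assumption is
\begin{equation}\label{eq:A}
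\kappa_n(\ell)\to0 .
\end{equation}
For fixed errors and a fixed change it always holds. Indeed, $h^{-1}\max_{k\le h}|S_k|\to0$ a.s.\ by the ergodic theorem, and these variables are dominated by the uniformly integrable means $h^{-1}\sum_{i\le h}|\varepsilon_i|$. If, for constants $c_0$ and $H<1$,
\begin{equation}\label{eq:H}
E\max_{1\le k\le h}|S_k|\le c_0h^H\qquad\text{for all }h,
\end{equation}
then $\ell^{1-H}|\delta_n|\to\infty$ is sufficient. This covers fractional Gaussian noise with Hurst index $H$, and i.i.d.\ errors with a finite moment of order $1/H\in(1,2]$. For $H=1/2$ and $m=\lfloor\tau n\rfloor$ it is the condition $n\delta_n^2\to\infty$ of \citet{Schwaar20}.

A \emph{weight} is a positive, continuously differentiable function $w$ on $(0,1)$, which may depend on the data. The corresponding estimator is any
\[
\hat m_w\in\argmax_{1\le k<n}\,w(k/n)\,|C_k|,\qquad C_k=\sum_{i=1}^k(\bar X-X_i).
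\]
For $w_\gamma(s)=(s(1-s))^{-\gamma}$ we write $\hat m_\gamma$. The estimator of \citet{Schwaar20} is $\hat m_{g(\hat\tau)}$, where $\hat\tau=\hat m_{1/2}/n$ and $g:[0,1]\to[0,1/2]$. Put
\[
p_w(s)=s-s(1-s)\frac{w'(s)}{w(s)},\qquad\text{so that}\quad p_{w_\gamma}(s)=s+(1-2s)\gamma .
\]
We say that $\hat m_w$ has \emph{tilt} $p\in(0,1)$ if $\hat m_w-m=\oP(\ell)$ and
\begin{equation}\label{eq:tilt}
\sup_{|ns-m|\le h_n}|p_w(s)-p|=\oP(1)\qquad\text{for every sequence }h_n=o(\ell).
\end{equation}

The estimators will be compared with the minimisers of a two-sided walk. Let $Z_0=0$ and $Z_k-Z_{k-1}=\varepsilon_{m+k}/\delta_n$ for $k\in\Z$. For $u\in(0,1)$ define
\[
V_u(k)=Z_k+\psi_u(k),\qquad \psi_u(k)=u\max(k,0)+(1-u)\max(-k,0).
\]
By the ergodic theorem $V_u(k)\to\infty$ a.s.\ as $|k|\to\infty$. Let $\xi(u)$ be the smallest minimiser of $V_u$. We use the following \emph{comparison rule}, which is immediate from the definition of a minimiser. If $D-V_u$ is strictly increasing on a set $I\subset\Z$ containing $\xi(u)$, then every minimiser of $D$ on $I$ is at most $\xi(u)$. If it is strictly decreasing, every such minimiser is at least $\xi(u)$. Since $V_{u'}(k)-V_u(k)=(u'-u)k$, the map $u\mapsto\xi(u)$ is non-increasing.

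Replacing $X_i$ by $(X_i-\mu)/\delta_n$ in $C_k$, with the weight left as it is, does not change $\hat m_w$. In the proofs, $X_i$ and $C_k$ therefore refer to these standardised observations. Then
\begin{equation}\label{eq:increments}
V_u(k-m)-V_u(k-m-1)=X_k-(1-u),\qquad 1\le k\le n .
\end{equation}

A law $\nu$ on $\Z$ is called \emph{unimodal about $0$} if $\nu\{d\}$ is non-decreasing for $d\le0$ and non-increasing for $d\ge0$. For a law on $\R$ the term means that the distribution function is convex on $(-\infty,0)$ and concave on $(0,\infty)$.

\section{Mode and quantile}\label{sec:theory}

\subsection{The two-sided walk}
The idea is to keep the errors as they are and to move the change-point. By stationarity this does not alter the law of the estimation error, while its effect on the objective function is explicit.

\begin{Theorem}\label{theo:walk}
Let $p\in(0,1)$, let $Z$ have stationary, ergodic and centred increments, and let $\nu$ be the law of $\xi(p)$.
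\begin{enumerate}
\item We have $\nu(-\infty,0)\le p\le\nu(-\infty,0]$. Both inequalities are strict if $V_p$ has a.s.\ a unique minimiser.
\item The law $\nu$ is unimodal about $0$.
\item Conversely, every law $\nu$ on $\Z$ that is unimodal about $0$ and satisfies $\nu(-\infty,0)<p<\nu(-\infty,0]$ is the law of $\xi(p)$ for some such $Z$. The increments of $Z$ can be chosen bounded and the minimiser of $V_p$ a.s.\ unique.
\end{enumerate}
\end{Theorem}

\begin{proof}
For $j\in\Z$ let $\Phi_j=\min_k\{Z_k+\psi_p(k-j)\}$, and let $K_j$ be the finite set where the minimum is attained. Put $U_j=\Phi_{j+1}-\Phi_j+p$. The triple $(K_j-j,\Phi_j-Z_j,U_j)$ is a fixed function of the increments of $Z$ shifted by $j$. It therefore forms a stationary ergodic sequence. We use the identity
\begin{equation}\label{eq:shift}
\psi_p(k-j-1)-\psi_p(k-j)=\ind\{k\le j\}-p .
\end{equation}

a) Write $e_j(k)=Z_k+\psi_p(k-j)-\Phi_j$. This is non-negative and vanishes exactly on $K_j$. By \eqref{eq:shift},
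\[
U_j=\min_k\big(e_j(k)+\ind\{k\le j\}\big),\qquad 1-U_{j-1}=\min_k\big(e_j(k)+\ind\{k\ge j\}\big).
\]
Hence $0\le U_j\le1$ and
\begin{equation}\label{eq:U}
\{\max K_0>0\}=\{U_0=0\},\qquad\{\min K_0<0\}=\{U_{-1}=1\}.
\end{equation}
Since $Z_N/N\to0$ a.s.\ and the law of $\Phi_N-Z_N$ does not depend on $N$,
\[
\frac1N\sum_{j=0}^{N-1}U_j=p+\frac{\Phi_N-\Phi_0}{N}\longrightarrow p\qquad\text{in probability.}
\]
Bounded convergence gives $EU_0=p$. With \eqref{eq:U} we obtain
\[
P(\xi(p)<0)=P(U_0=1)\le p,\qquad P(\xi(p)>0)\le P(U_0=0)\le1-p .
\]
If one of the two bounds is attained, then $U_0\in\{0,1\}$ a.s. A stationary ergodic $0$--$1$ sequence with mean in $(0,1)$ satisfies $P(U_{-1}=1,U_0=0)>0$. On this event $K_0$ has at least two points by \eqref{eq:U}.

b) By \eqref{eq:shift}, $\min K_0>0$ implies $K_1=K_0$, and $\min K_0<0$ implies $K_{-1}=K_0\cap(-\infty,0)$. For $d\ge1$ it follows that
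\begin{align*}
\nu\{d\}&\le P(\min K_1-1=d-1)=\nu\{d-1\},\\
\nu\{-d\}&\le P(\min K_{-1}+1=-d+1)=\nu\{-d+1\}.
\end{align*}

c) Put $\lambda=\nu\{0\}>0$ and $f=(p-\nu(-\infty,0))/\lambda\in(0,1)$. By unimodality there are independent variables $L,R$ with values in $\{0,1,\dots\}$ such that
\[
P(L\ge d)=\nu\{d\}/\lambda,\qquad P(R\ge d)=\nu\{-d\}/\lambda,\qquad d\ge0 .
\]
They satisfy $\lambda ER=\nu(-\infty,0)$ and $\lambda E(R+1+L)=1$. Let $\Lambda\subset\Z$ be the stationary renewal process whose gaps carry i.i.d.\ marks $(R,L)$ and have lengths $R+1+L$. The current mark and the position within the gap form an irreducible positive recurrent Markov chain, so the marked process is ergodic. A given integer is the left end of a gap with mark $(a,b)$ with probability $\lambda P(R=a,L=b)$. The same holds for right ends.

Define a path $\Psi$ with $\Psi_0=0$ as follows. Across a gap with mark $(R,L)$ it makes $R$ steps of size $1-p$, then one step of size $f-p$, then $L$ steps of size $-p$. The mean step is
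\[
\lambda\big((1-p)ER+f-p-pEL\big)=\lambda ER+\lambda f-p=0 .
\]
Thus $Z_k=\Psi_k+\ind\{k\notin\Lambda\}-\ind\{0\notin\Lambda\}$ has bounded, stationary, ergodic and centred increments.

All steps of $\Psi$ lie in $[-p,1-p]$, so $\Psi_k+\psi_p(k)\ge0$. Equality holds if and only if all steps between $0$ and $k$ equal $-p$ (for $k\ge0$) or $1-p$ (for $k\le0$). To $t\in\Lambda$ assign the cell $\{t-L,\dots,t+R\}$, where $L$ belongs to the gap ending at $t$ and $R$ to the gap starting at $t$. The cells partition $\Z$, and neighbouring cells are joined by a step of size $f-p\in(-p,1-p)$. So the point $t$ whose cell contains $0$ is the only point of $\Lambda$ with $\Psi_t+\psi_p(t)=0$. It is therefore the unique minimiser of $V_p$. For $d\ge0$ we conclude
\[
P(\xi(p)=d)=\lambda P(L\ge d)=\nu\{d\},\qquad P(\xi(p)=-d)=\lambda P(R\ge d)=\nu\{-d\}.\qedhere
\]
\end{proof}

\subsection{Change-point estimator}
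To pass from the walk to the estimator we need some bounds. Put
\[
\rho(h)=\sup_{k\in\Z}\frac{|Z_k|}{\max(|k|,h)},\qquad G=\frac{m(n-m)}{n},\qquad x_k=\frac km,\qquad y_k=\frac{n-k}{n-m},
\]
and $\rho=\rho(\ell)$. Note that $\ell/2\le G\le\ell$.

\begin{Lemma}\label{lem:bounds}
Let $h\ge1$ be an integer.
\begin{enumerate}
\item For $r>0$ we have $P(\rho(h)\ge r)\le6\kappa_n(h)/r$.
\item If $\rho(h)<c\le\min(u,1-u)$, then $|\xi(u)|\le h\rho(h)/c<h$.
\item For the standardised observations, $|\bar X-(1-\tau_n)|\le\rho$ and
\[
|C_k/G-\min(x_k,y_k)|\le4\rho\max(x_k,y_k),\qquad1\le k<n .
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
a) The variables $M_i=\max_{0\le k\le h}|Z_{(i-1)h+k}-Z_{(i-1)h}|$ are stationary with mean $h\kappa_n(h)$. For $j\ge1$ and $(j-1)h<k\le jh$ we have $|Z_k|\le M_1+\dots+M_j$ and $\max(k,h)\ge jh/2$. The maximal ergodic inequality states that $P(\sup_jj^{-1}\sum_{i\le j}M_i\ge a)\le EM_1/a$. With $a=rh/2$ it bounds the contribution of positive $k$ by $2\kappa_n(h)/r$. For negative $k$ the blocks are read backwards, which at most doubles their maxima and gives $4\kappa_n(h)/r$.

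b) At $k=\xi(u)$ we have $V_u(k)\le0$, hence $c|k|\le|Z_k|\le\rho(h)\max(|k|,h)$.

c) The first claim follows from $\bar X-(1-\tau_n)=(Z_{n-m}-Z_{-m})/n$. Further,
\[
C_k-G\min(x_k,y_k)=\frac knZ_{n-m}+\frac{n-k}{n}Z_{-m}-Z_{k-m}.
\]
The first two terms on the right are bounded in modulus by $\rho Gx_k$ and $\rho Gy_k$. The third is bounded by $2\rho G\max(x_k,y_k)$, because $|k-m|=G|x_k-y_k|$, $\ell\le2G$ and $\max(x_k,y_k)\ge1$.
\end{proof}

\begin{Theorem}\label{theo:estimator}
Assume \eqref{eq:A}, and let $\hat m_w$ have tilt $p$.
\begin{enumerate}
\item For $0<\eta<\min(p,1-p)$,
\begin{equation}\label{eq:sandwich}
P\big(\xi(p+\eta)\le\hat m_w-m\le\xi(p-\eta)\big)\to1 .
\end{equation}
Consequently, $\limsup P(\hat m_w<m)\le p\le\liminf P(\hat m_w\le m)$.
\item If the errors are fixed, $(S_k)_{k\ge1}$ is not bounded in probability and $\delta_n\to0$, then $P(\hat m_w<m)\to p$ and $P(\hat m_w>m)\to1-p$.
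\item If the errors and the change are fixed and $V_p$ has a.s.\ a unique minimiser, then $P(\hat m_w-m=\xi(p))\to1$.
\item Let $b_n\to\infty$, and suppose that $\xi(u_n)/b_n$ converges in distribution to a law $\nu$ for every sequence $u_n\to p$. Then so does $(\hat m_w-m)/b_n$. The law $\nu$ is unimodal about $0$, and $\nu(-\infty,0)\le p\le\nu(-\infty,0]$.
\end{enumerate}
\end{Theorem}

\begin{proof}
a) By Lemma \ref{lem:bounds} a) and b), $\rho=\oP(1)$ and $\xi(p\pm\eta)=\oP(\ell)$. So there are integers $h_n=o(\ell)$ such that, with probability tending to one, $I=\{k:|k-m|\le h_n\}$ contains $\hat m_w$ and $m+\xi(p\pm\eta)$. We work on this event. The remainder terms below are uniform in $k\in I$ and $|ns-m|\le h_n$.

Lemma \ref{lem:bounds} c) gives $C_k=G(1+\oP(1))$. Let $q=1/w$. Since $ns(1-s)=G(1+o(1))$, condition \eqref{eq:tilt} yields
\[
\frac{q'(s)}{q(s)}=\frac{p_w(s)-s}{s(1-s)}=\frac nG\big(p-\tau_n+\oP(1)\big).
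\]
In particular, $\log q$ varies by $\OP(h_n/G)=\oP(1)$ on this range. For $T=\max_{1\le k<n}|C_k|/q(k/n)$, which is attained at $\hat m_w\in I$, we get $Tq(s)=G(1+\oP(1))$. Hence $Tq'(s)/n=p-\tau_n+\oP(1)$.

Now $D_k=Tq(k/n)-C_k$ is non-negative. It vanishes at $\hat m_w$ if $C_{\hat m_w}>0$, which has probability tending to one. By the mean value theorem its increments on $I$ are
\[
D_k-D_{k-1}=X_k-\bar X+p-\tau_n+\oP(1)=X_k-(1-p)+\oP(1).
\]
By \eqref{eq:increments}, with probability tending to one, $D_k-V_{p-\eta}(k-m)$ is strictly increasing on $I$ and $D_k-V_{p+\eta}(k-m)$ is strictly decreasing. The comparison rule gives \eqref{eq:sandwich}. By Theorem \ref{theo:walk} a), it follows that $P(\hat m_w<m)\le p+\eta+o(1)$ and $P(\hat m_w>m)\le1-p+\eta+o(1)$. Let $\eta\to0$.

b) We first show $P(S_k\ge0\text{ for all }k\ge1)=0$. Otherwise $\underline S_j=\inf_{k\ge j}S_k$ is a.s.\ finite by ergodicity. The sequence $S_j-\underline S_j$ is stationary, so $\underline S_j/j\to0$ in probability. The increments of $\underline S_j$ are stationary and non-negative, so they vanish a.s.\ by the ergodic theorem. Then $S_j=(S_j-\underline S_j)+\underline S_1$ is bounded in probability, a contradiction. The same argument applies to $-S_k$.

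The event $\xi(u)=0$ implies $Z_k\ge-k$ for all $k\ge1$. Therefore
\[
P(\xi(u)=0)\le\max_{\pm}P\big(\pm S_k\ge-|\delta_n|k\text{ for all }k\ge1\big)\to0 .
\]
Theorem \ref{theo:walk} a) now gives $P(\xi(u)<0)\to u$ and $P(\xi(u)>0)\to1-u$ for every $u$. The claim follows from \eqref{eq:sandwich}.

c) Almost surely there is a finite set outside which $V_u>0$ for all $u$ in a neighbourhood of $p$. If the minimiser of $V_p$ is unique, this implies $\xi(u)=\xi(p)$ for all $u$ close enough to $p$. So $P(\xi(p-\eta)\ne\xi(p+\eta))$, which does not depend on $n$, tends to $0$ with $\eta$. Apply \eqref{eq:sandwich}.

d) Relation \eqref{eq:sandwich} remains true if $\eta=\eta_n\to0$ slowly enough. Both bounds, divided by $b_n$, have the limit law $\nu$, which proves the convergence. Let $\Theta$ be uniform on $(-1/2,1/2)$ and independent of the errors. By Theorem \ref{theo:walk} b), the law of $(\xi(p)+\Theta)/b_n$ on $\R$ is unimodal about $0$, and this property is preserved by weak limits. Theorem \ref{theo:walk} a) and the portmanteau theorem give $\nu(-\infty,0)\le p$ and $\nu(0,\infty)\le1-p$.
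\end{proof}

Parts a) and b) do not require a limit distribution to exist. The condition on $S_k$ in b) holds for all non-degenerate i.i.d.\ errors.

The uniqueness in c) holds if the $S_k$ have no atoms. For arbitrary fixed errors it holds for all but countably many $p$. Indeed, a tie between $k$ and $k'$ means $Z_{k'}-Z_k=\psi_p(k)-\psi_p(k')$, and the right side is strictly monotone in $p$.

The assumption of d) is what the usual derivation of a limit law provides. Suppose that \eqref{eq:H} holds, that $b_n$ is of the order $|\delta_n|^{-1/(1-H)}$, and that $Z_{\lfloor b_nt\rfloor}/b_n$ converges weakly, uniformly on compact sets, to a continuous process $Y$ for which $Y+\psi_p$ has a.s.\ a unique minimiser. Then $\xi(u_n)/b_n$ is tight by Lemma \ref{lem:bounds}, and it converges to that minimiser by the argmax continuous mapping theorem.

\medskip
For the \textbf{data-driven estimator} $\hat m_{g(\hat\tau)}$ the noise must also be negligible near the ends of the sample:
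\begin{equation}\label{eq:B}
\max_{1\le k<n}w_{1/2}(k/n)\Big|S_k-\frac knS_n\Big|=\oP(n|\delta_n|).
\end{equation}
The left side is at most $\sqrt{8n}\,\max_{k\le n}k^{-1/2}\max(|S_k|,|S_n-S_{n-k}|)$. So for fixed errors and a fixed change, \eqref{eq:B} always holds by the ergodic theorem. Under \eqref{eq:H} with $H>1/2$, summing over dyadic blocks shows that $n^{1-H}|\delta_n|\to\infty$ is sufficient. For fixed i.i.d.\ errors with finite variance, $n\delta_n^2/\log\log n\to\infty$ is sufficient by the law of the iterated logarithm.

\begin{Corollary}\label{cor:gamma}
Let $m=\lfloor\tau n\rfloor$ with $\tau\in(0,1)$, and assume \eqref{eq:A}. Then $\hat m_0$ has tilt $\tau$. If also \eqref{eq:B} holds and $g:[0,1]\to[0,1/2]$ is continuous, then $\hat m_{g(\hat\tau)}$ has tilt
\begin{equation}\label{eq:p}
p=\tau+(1-2\tau)g(\tau),
\end{equation}
and hence satisfies \eqref{eq:main}.
\end{Corollary}

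\begin{proof}
The function $F_\gamma(s)=w_\gamma(s)\min(s(1-\tau),\tau(1-s))$ extends continuously to $(\gamma,s)\in[0,1/2]\times[0,1]$, and for each $\gamma$ its only maximiser is $\tau$. Lemma \ref{lem:bounds} c) gives
\[
\max_{1\le k<n}\big|w_\gamma(k/n)|C_k|/n-F_\gamma(k/n)\big|=\oP(1)
\]
for $\gamma=0$. Under \eqref{eq:B} this holds uniformly in $\gamma\in[0,1/2]$, because $w_\gamma\le w_{1/2}$. By compactness, $\hat m_0/n\to\tau$ in the first case and $\sup_\gamma|\hat m_\gamma/n-\tau|\to0$ in the second, both in probability. In the second case $g(\hat\tau)\to g(\tau)$ in probability as well. Condition \eqref{eq:tilt} follows from $p_{w_\gamma}(s)=s+(1-2s)\gamma$.
\end{proof}

\begin{Corollary}\label{cor:character}
Let $m=\lfloor\tau n\rfloor$ with $\tau\in(0,1)$, let $g:[0,1]\to[0,1/2]$ be continuous, and let $p$ be given by \eqref{eq:p}. Write $\hat m=\hat m_{g(\hat\tau)}$.
\begin{enumerate}
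\item Let the change be fixed, and consider all fixed errors for which $V_p$ has a.s.\ a unique minimiser. The limit laws of $\hat m-m$ are exactly the laws $\nu$ on $\Z$ that are unimodal about $0$ and satisfy $\nu(-\infty,0)<p<\nu(-\infty,0]$.
\item Let $\nu$ be a law on $\R$ that is unimodal about $0$ and satisfies $\nu(-\infty,0)\le p\le\nu(-\infty,0]$. For any sequence $\delta_n$ there are $b_n\to\infty$ and error laws depending on $n$, which satisfy \eqref{eq:A} and \eqref{eq:B}, such that $(\hat m-m)/b_n$ has the limit law $\nu$.
\item For a fixed change there are i.i.d.\ errors such that $P(\hat m=m)\to1$, whereas $\lim P(\hat m_w=m)<1$ for every estimator with a tilt $u\ne p$.
\end{enumerate}
\end{Corollary}

\begin{proof}
a) Conditions \eqref{eq:A} and \eqref{eq:B} hold automatically. By Corollary \ref{cor:gamma} and Theorem \ref{theo:estimator} c), the limit law is that of $\xi(p)$. Apply Theorem \ref{theo:walk}.

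b) Let $\chi$ have law $\nu$. For an integer $b\ge1$ let $\nu_b$ be the law of $b\chi$ rounded towards zero. It is unimodal about $0$. By unimodality, $\nu_b(-\infty,0)=\nu(-\infty,-1/b]$ is either zero or strictly smaller than $\nu(-\infty,0)$, so it is smaller than $p$. In the same way $\nu_b(0,\infty)<1-p$. Take the walk that Theorem \ref{theo:walk} c) provides for $\nu_b$, and use its increments times $\delta_n$ as errors. The standardised data then have fixed errors and a fixed change. So for each $b$, conditions \eqref{eq:A} and \eqref{eq:B} hold and $\hat m-m$ has the limit law $\nu_b$. Now let $b=b_n\to\infty$ slowly enough.

c) Take $\varepsilon_i=\delta(B_i-p)$ with independent $\mathrm{Beta}(p,1-p)$ variables $B_i$. The increments of $Z$ lie in $(-p,1-p)$, so $V_p(k)>0$ for $k\ne0$. On the other hand, $P(V_u(1)<0)>0$ for $u<p$ and $P(V_u(-1)<0)>0$ for $u>p$. The partial sums have no atoms, so Theorem \ref{theo:estimator} c) applies to every tilt.
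\end{proof}

\citet{Schwaar20} leaves the optimal choice of $g$ open. For $\tau\ne1/2$, different values of $g(\tau)$ give different tilts. By c), each of them is strictly better than all others for some i.i.d.\ errors. An optimal $g$ can therefore exist only for a restricted class of error distributions or of change sizes.

\subsection{Plug-in weights with prescribed tilt}
We now look for an estimator whose tilt is a given number $p$ at every location. The equation $p_w\equiv p$ is solved by the multiples of $s^{-p}(1-s)^{p-1}$, but these weights are too heavy at one end. For example, take $p>1/2$, i.i.d.\ normal errors and $m=\lfloor\tau n\rfloor$. The weighted statistic is of order $n^p$ at $k=1$ and of order $n|\delta_n|$ near $m$. So the estimator is inconsistent if $n^{-1/2}\ll|\delta_n|\ll n^{p-1}$.

The plug-in idea of \citet{Schwaar20} removes this difficulty. Let $\tilde m\in\{1,\dots,n-1\}$ be a preliminary estimator and $\tilde\tau=\tilde m/n$. Replacing $s^p(1-s)^{1-p}$ by its tangent at $\tilde\tau$ gives, up to a factor, the bounded weight
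\begin{equation}\label{eq:plugin}
w^{(p)}(s)=\Big(p\,\frac{s}{\tilde\tau}+(1-p)\,\frac{1-s}{1-\tilde\tau}\Big)^{-1}.
\end{equation}
Denote the corresponding estimator by $\hat m^{(p)}$. For $\alpha\in(0,1)$ let
\[
J_\alpha=\big[\hat m^{(1-\alpha/2)},\ \hat m^{(\alpha/2)}\big],
\]
and let $|J_\alpha|$ be its length. Given $\tilde m$, the interval is computed in $O(n)$ operations and has no tuning parameter. The following bounds hold for every $n$.

\begin{Theorem}\label{theo:plugin}
Let $p,\alpha\in(0,1)$.
\begin{enumerate}
\item If $0<r\le\min(p,1-p)/10$, $\rho\le r$ and $|\tilde m-m|\le r\ell$, then
\[
\xi(p+7r)\le\hat m^{(p)}-m\le\xi(p-7r).
\]
\item Let $0<r\le\alpha/28$ and $a_n(r)=6\kappa_n(\ell)/r+P(|\tilde m-m|>r\ell)$. Then, for every integer $h\ge1$,
\[
P(m\notin J_\alpha)\le\alpha+14r+a_n(r),\qquad P(|J_\alpha|\ge2h)\le\frac{24\kappa_n(h)}{\alpha}+a_n(r).
\]
\end{enumerate}
\end{Theorem}

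\begin{proof}
a) As a function of $k$, $1/w^{(p)}(k/n)$ is proportional to
\[
Q_k=\pi x_k+(1-\pi)y_k,\qquad\text{where}\quad\pi=\frac{p\,y_{\tilde m}}{p\,y_{\tilde m}+(1-p)x_{\tilde m}} .
\]
Both $x_{\tilde m}$ and $y_{\tilde m}$ lie in $[1-r,1+r]$, so $|\pi-p|\le2rp(1-p)/(1-r)\le r$. Hence $\min(\pi,1-\pi)\ge9r$ and $Q_k\ge\min(x_k,y_k)+9r|x_k-y_k|$. Lemma \ref{lem:bounds} c) gives
\begin{align*}
|C_k|/G&\le(1+4r)\min(x_k,y_k)+4r|x_k-y_k|\le(1+4r)Q_k,\\
-C_k/G&\le4r|x_k-y_k|\le\tfrac49Q_k,
\end{align*}
and also $C_m/G\ge1-4r\ge4/5$, while $Q_m=1$. Thus $T=\max_k|C_k|/(GQ_k)$ satisfies $|T-1|\le4r$, and $C_k>0$ at every maximiser.

Consequently, $\hat m^{(p)}$ minimises $D_k=TGQ_k-C_k$ over $1\le k<n$. Since $G(Q_k-Q_{k-1})=\pi-\tau_n$, we have
\[
D_k-D_{k-1}=X_k-(1-\hat u),\qquad\hat u=1-\bar X+T(\pi-\tau_n),
\]
and
\[
|\hat u-p|\le|1-\bar X-\tau_n|+|T-1|+|\pi-p|\le6r .
\]
Lemma \ref{lem:bounds} b) with $c=3r$ shows $|\xi(p\pm7r)|<\ell$, so $1\le m+\xi(p\pm7r)<n$. The claim follows from \eqref{eq:increments} and the comparison rule.

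b) Outside an event of probability at most $a_n(r)$, part a) applies to both ends of $J_\alpha$. Then $m\notin J_\alpha$ implies $\xi(\alpha/2+7r)<0$ or $\xi(1-\alpha/2-7r)>0$. By Theorem \ref{theo:walk} a), each of these events has probability at most $\alpha/2+7r$. Moreover, both ends lie between $m+\xi(1-\alpha/4)$ and $m+\xi(\alpha/4)$. If $\rho(h)<\alpha/4$, they are at distance less than $h$ from $m$ by Lemma \ref{lem:bounds} b). Lemma \ref{lem:bounds} a) completes the proof.
\end{proof}

\begin{Corollary}\label{cor:interval}
Assume \eqref{eq:A} and $\tilde m-m=\oP(\ell)$. If $m=\lfloor\tau n\rfloor$ with $\tau\in(0,1)$, one may take $\tilde m=\hat m_0$, and \eqref{eq:A} is then the only condition.
\begin{enumerate}
\item We have $\liminf P(m\in J_\alpha)\ge1-\alpha$.
\item If the errors are fixed, $(S_k)$ is not bounded in probability and $\delta_n\to0$, then $P(m\in J_\alpha)\to1-\alpha$.
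\item For fixed errors and a fixed change, $|J_\alpha|=\OP(1)$. Under \eqref{eq:H}, $|J_\alpha|=\OP(1+|\delta_n|^{-1/(1-H)})$.
\end{enumerate}
\end{Corollary}

\begin{proof}
The statement on $\hat m_0$ is part of Corollary \ref{cor:gamma}. Since $a_n(r)\to0$ for every $r$, parts a) and c) follow from Theorem \ref{theo:plugin} b).

By Theorem \ref{theo:plugin} a), $\hat m^{(p)}$ satisfies \eqref{eq:sandwich}. This is the only property of the estimator used in the proof of Theorem \ref{theo:estimator} b). So in case b) each of the events $\hat m^{(\alpha/2)}<m$ and $\hat m^{(1-\alpha/2)}>m$ has limiting probability $\alpha/2$. They are asymptotically disjoint, because $\hat m^{(1-\alpha/2)}\le m+\xi(1/2)\le\hat m^{(\alpha/2)}$ with probability tending to one.
\end{proof}

\section{Numerical illustration}\label{sec:num}

\subsection{Change-point estimator}
Table \ref{tab:late} evaluates $1-p$ from \eqref{eq:p} for the six functions $g$ compared by \citet{Schwaar20}. In the setting of Theorem \ref{theo:estimator} b) and Corollary \ref{cor:gamma}, this is the limiting probability of a late estimate. The values are the same for all admissible error laws, so no simulation is involved.

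\begin{table}[h]
\begin{tabular}{rlccc}
\hline
 & $g(x)$ & $\tau=0.05$ & $\tau=0.15$ & $\tau=0.3$\\
\hline
i) & $0$ & 0.9500 & 0.8500 & 0.7000\\
ii) & $|x-0.5|$ & 0.5450 & 0.6050 & 0.6200\\
iii) & $0.5-2x(1-x)$ & 0.5855 & 0.6785 & 0.6680\\
iv) & $0.5-\sqrt{x(1-x)}$ & 0.6962 & 0.7499 & 0.6833\\
v) & $0.5-2^7(x(1-x))^4$ & 0.5006 & 0.5237 & 0.5996\\
vi) & $0.5$ & 0.5000 & 0.5000 & 0.5000\\
\hline
\end{tabular}
\medskip
\caption{Limit of $P(\hat m_{g(\hat\tau)}>m)$ for a shrinking change.}
\label{tab:late}
\end{table}

For the function iv), which is recommended there for its small-sample mean squared error, we have $1-p=1/2+(1-2\tau)\sqrt{\tau(1-\tau)}$. This stays in $[1/4,3/4]$ and is largest at $\tau=(2-\sqrt2)/4\approx0.146$. So this estimator is asymptotically at most three times as likely to err on one side as on the other. For the unweighted estimator the ratio is $(1-\tau)/\tau$, which is unbounded.

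\subsection{Confidence interval}
Consider i.i.d.\ errors with variance $\sigma^2$ and a shrinking change. In units of $\sigma^2/\delta_n^2$, the error of $\hat m^{(u)}$ converges in distribution to the minimiser $\zeta(u)$ of $W+\psi_u$, where $W$ is a two-sided Brownian motion. The variable $-\min(W+\psi_u)$ is the maximum of two independent exponential variables with rates $2u$ and $2(1-u)$, so its mean is $\frac1{2u}+\frac1{2(1-u)}-\frac12$. The minimum is concave in $u$ with derivative $\zeta(u)$. Hence
\[
E\zeta(u)=\frac1{2u^2}-\frac1{2(1-u)^2},\qquad E\zeta\Big(\frac\alpha2\Big)-E\zeta\Big(1-\frac\alpha2\Big)=\frac4{\alpha^2}-\frac4{(2-\alpha)^2}.
\]
The mean of the limiting length is thus about $14$ for $\alpha=0.5$ and $399$ for $\alpha=0.1$. The classical $90\%$ interval has length about $15.4$ in the same units (\citet{Bai97}). So $J_\alpha$ has the right order in $\delta_n$, but at the usual levels it is much longer than an interval that can rely on a Brownian limit and a variance estimate.

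\section{Conclusion and discussion}
A weight acts on the change-point estimator through its tilt $p$. For all stationary ergodic errors, the true change-point is asymptotically a $p$-quantile of the estimator, and in the absence of ties it is also the mode. For a fixed change, every law that has these two properties, with strict quantile inequalities, occurs as a limit. The plug-in weights \eqref{eq:plugin} make the tilt independent of the location. They give confidence intervals that are valid under short memory, long memory and heavy tails, without knowledge of which case applies.

Two assumptions cannot be dropped. The change must dominate the noise: if $n\delta_n^2$ stays bounded, the distribution of the least squares estimator can be trimodal (\citet{Jiang18}). Also, the errors must be stationary across the change. In the Brownian case with variances $\sigma_-^2$ before and $\sigma_+^2$ after it, comparing the two exponential variables above gives the probability $p\sigma_-^2/(p\sigma_-^2+(1-p)\sigma_+^2)$ of an early estimate.

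Our converse for shrinking changes uses error laws that depend on $n$, and we have not determined which unimodal laws arise from i.i.d.\ errors. Both points are left for future work.

\end{document}
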